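\documentclass{article}
\usepackage[margin=3.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,urlcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
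\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}\DeclareMathOperator{\cond}{cond}

\title{The number of matrix-vector products needed to recover\\
an unassembled preconditioner with a low-rank correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bA$ be a symmetric matrix of order $n$, with spectrum in $[1,\kappa]$, that can only be multiplied by vectors. Suppose that it is spectrally equivalent, with constant $\gamma$, to a matrix $\bA_+-\bA_-$, where $\bA_+$ has norm at most $\kappa$ and is assembled from positive semi-definite local matrices of order at most $b$, and $\bA_-$ has rank at most $k$. This is the structure behind the Algebraic-Woodbury-GenEO preconditioners. Here only $b$, $k$, $\gamma$ and $\kappa$ are given: the subdomains, the local matrices and $\bA_-$ are unknown.

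We prove that $O(\gamma^{3/2}(b+k)\log^4(n\kappa))$ products suffice to find, with high probability, a preconditioner of the same form with condition number at most $4\gamma$ and a correction of rank $O(\gamma(k+1)\log^2(n\kappa))$. For fixed $\gamma$, and $\kappa$ a large enough power of $n$, the number of products is optimal up to logarithms. Sparsity cannot replace positivity of the local matrices: on a known plane grid with two unknowns per node, and for $\gamma=3$, the optimal number is $\min(k,\sqrt n)+1$ up to logarithms. Only products are counted. The algorithm uses exact arithmetic and solves non-convex feasibility problems, and we show that a polynomial-time version of its general form would approximate the Min-Rep problem within a polylogarithmic factor.
\end{abstract}

\noindent\textbf{Keywords:} preconditioner, domain decomposition, matrix-free, low-rank correction, probing, query complexity

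\noindent\textbf{AMS classification:} 65F08, 65N55, 68Q17, 68W20

\tableofcontents

\section{Introduction}

This article is concerned with preconditioning the linear system
\begin{equation}\label{eq:system}
\bA\bx_*=\mathbf f,\qquad \bA\in\R^{n\times n}\text{ symmetric positive definite (spd)},
\end{equation}
when the only access to $\bA$ is a routine that evaluates $\bx\mapsto\bA\bx$. Interface Schur complements and reduced Hessians are typical examples. Their entries are not stored and every product costs a round of solves, so the number of products is a natural measure of cost.

Spectral coarse spaces such as GenEO \cite{geneo} start from much richer data, namely an unassembled form
\begin{equation}\label{eq:unassembled}
\sum_s{\bR^s}^\top\bN^s\bR^s
\end{equation}
of the matrix. Here $\bR^s$ is the restriction to a subdomain and $\bN^s$ is symmetric positive semi-definite (spsd). Algebraic methods \cite{awg,hs,ajnt} work from the assembled entries instead. In particular, Gouarin and Spillane \cite{awg} split the matrix into local pieces that may be indefinite, and separate the positive and negative parts of each piece. This gives a decomposition $\bA_+-\bA_-$ in which $\bA_+$ has the form \eqref{eq:unassembled}. Their Algebraic-Woodbury-GenEO (AWG) preconditioners apply GenEO to $\bA_+$ and treat $\bA_-$ with a second coarse space, of dimension $n_-=\rank(\bA_-)$.

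One may wonder whether $n_-$ is a by-product of this construction or measures a difficulty that every black box method must face. We answer this question in the setting where the entries are unavailable too, and where $\bA$ is only spectrally equivalent to some unknown $\bA_+-\bA_-$. Suppose that the subdomains have at most $b$ unknowns, that $n_-\le k$, that the equivalence constant is fixed, and that $\bA$, $\bA^{-1}$ and $\bA_+$ have polynomially bounded norms. Then the worst-case number of products needed to reach a bounded condition number is $b+k$, up to logarithmic factors (Theorems~\ref{th:main} and~\ref{th:lower}). For the upper bound, not even the subdomains need to be known. The lower bound in $k$ persists for $k\le\sqrt n$ when $\bA_+-\bA_-$ is sparse with a known pattern. On a plane grid, the mere existence of spsd element matrices therefore lowers the count from about $\sqrt n$ to a power of $\log n$, and $n_-$ interpolates between the two (Corollary~\ref{cor:grid}).

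Building a sparse preconditioner from products is known in domain decomposition as probing \cite{cm}. A matrix that has exactly a known pattern of bounded degree can be read off from a bounded number of products \cite{cpr}. Near-best approximations in the Frobenius norm are obtained in \cite{fixed} for a given pattern, and in \cite{query} for a finite family $\mathcal F$, from about $(\log|\mathcal F|)^{1/2}$ products. A near-best Frobenius error does not control a condition number, and our lower bound shows that the two problems have different answers.

The closest earlier result is the matrix dictionary recovery of Jambulapati, Li, Musco, Shiragur, Sidford and Tian \cite{jlmsst}; see \cite{jlt} for a related treatment of graph Laplacians. Suppose that some non-negative combination of listed spsd matrices gives condition number $\gamma$. Their method finds an almost equally good one from $\gamma^2$ products times polylogarithmic factors, and it is also efficient in arithmetic. This is the case $k=0$, which is a convex problem. A single isolated eigenvalue can make $\gamma$ arbitrarily large there, although one coarse vector would remove it. Allowing an unknown correction of rank $k$ and of either sign destroys convexity. To our knowledge, no comparable bound was available in that case.

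The construction has three ingredients.
\begin{itemize}
\item For a cone generated by $m$ spsd matrices, one Gaussian sketch with $O(k+\log(mn))$ columns preserves the eigenvalue tails of \emph{all} spsd rank-$k$ corrections of members of the cone. The proof combines the volume-preserving projections of Magen and Zouzias \cite{mz} with inequalities from volume sampling \cite{drvw,gs}. Related results for subspace approximation are in \cite{cw}.
\item As a consequence, the hidden correction never has to be identified. Any candidate that is consistent with the sketch improves the current preconditioner, once one Nystr\"om approximation has been subtracted from it and another added.
\item The improvements are accumulated with an upper and a lower potential, in the spirit of \cite{bss}, along a path $\bA+\lambda\bI$, as in \cite{jlmsst}.
\end{itemize}

The result concerns the number of products and does not provide a practical solver, because we have no efficient way of finding a consistent candidate. Theorem~\ref{th:hard} gives evidence that none exists for general cones.

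Section~\ref{sec:setting} fixes the setting. The sketching theorem is proved in Section~\ref{sec:sketch}. The preconditioners are defined and analyzed in Section~\ref{sec:prec}, and Section~\ref{sec:lower} contains the lower bounds.

\section{Algebraic Setting}\label{sec:setting}

An algorithm chooses vectors $\bx$ adaptively and receives $\bA\bx$. It may draw Gaussian variables and compute exactly with real numbers at no charge. We write $\bB\preceq\bC$ if $\bC-\bB$ is spsd. For spd matrices, $\cond(\bA,\bG)$ is the ratio of the extreme eigenvalues of $\bG^{-1}\bA$. All constants in $O(\cdot)$ are absolute. Throughout, $n\ge2$, $\kappa\ge2$ and
\[
\ell:=\lceil\ln(10n\kappa)\rceil,\qquad \omega:=1000,\qquad \eps:=1/\omega .
\]

\subsection{Unassembled matrices and low-rank corrections}

\begin{definition}[Unassembled matrix]
A matrix is $b$-unassembled if it is a finite sum \eqref{eq:unassembled} in which every $\bN^s$ is spsd and every $\bR^s$ is the restriction to at most $b$ indices.
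\end{definition}

By diagonalizing the $\bN^s$, one sees that these are the non-negative combinations of matrices $\bz\bz^\top$ where $\bz$ has at most $b$ non-zero entries.

\begin{assumption}[Hidden AWG structure]\label{ass:main}
Integers $b\ge1$, $k\ge0$ and real numbers $1\le\gamma\le\kappa$ are given, and $\bI\preceq\bA\preceq\kappa\bI$. There exist a $b$-unassembled matrix $\bA_+\preceq\kappa\bI$ and a symmetric matrix $\bA_-$ of rank at most $k$ such that
\[
\bA_+-\bA_-\preceq\bA\preceq\gamma(\bA_+-\bA_-).
\]
\end{assumption}

\begin{remark}\label{rem:outliers}
Let $\bM$ be spsd and $\bB$ be spd, and let all but $k$ eigenvalues of $\bB^{-1}\bM$ lie in $[\alpha,\beta]$. Diagonalize the pencil and replace the exceptional eigenvalues by $\alpha$. This gives a symmetric $\bU$ of rank at most $k$ with $\alpha\bB\preceq\bM-\bU\preceq\beta\bB$. In particular, a suitable $\bA_-$ exists as soon as all but $k$ eigenvalues of $\bA^{-1}\bA_+$ lie in $[1/\gamma,1]$. The others may lie on either side.
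\end{remark}

The analysis is carried out for an arbitrary finitely generated cone.

\begin{definition}[Corrected cone]\label{def:cone}
Let $\bC_1=\bI,\bC_2,\dots,\bC_m$ be spsd matrices of order $n$, and let $\cC$ be the set of their non-negative combinations. We denote by $\cC_k$ the set of spsd matrices $\bM-\bU$ with $\bM\in\cC$ and $\rank(\bU)\le k$.
\end{definition}

The set $\cC_k$ is stable under positive scaling, and $\cC_k+\cC_{k'}\subset\cC_{k+k'}$.

\subsection{Tails and Nystr\"om approximations}

\begin{definition}
Let $\bB$ be spsd with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Its tail of index $r\ge0$ is $\tau_r(\bB):=\sum_{i>r}\lambda_i$, and $e_j(\bB)$ is the $j$-th elementary symmetric function of the $\lambda_i$. Its Nystr\"om approximation on the columns of $\bV$ is
\[
\bB\langle\bV\rangle:=\bB\bV(\bV^\top\bB\bV)^\dagger\bV^\top\bB .
\]
\end{definition}

Tails are non-increasing in $r$ and monotone for $\preceq$. By Weyl's inequalities, two spsd matrices satisfy
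\begin{equation}\label{eq:weyl}
\tau_{r+k}(\bB)\le\tau_r(\bB')\quad\text{if }\rank(\bB-\bB')\le k .
\end{equation}
Moreover, $\mathbf 0\preceq\bB\langle\bV\rangle\preceq\bB$ and $\bF^\top\bB\langle\bF\bS\rangle\bF=(\bF^\top\bB\bF)\langle\bS\rangle$.

A matrix $\bS\in\R^{n\times h}$ is called Gaussian if its entries are independent $\mathcal N(0,1/h)$ variables. For such a matrix and $h\ge r+2$, it follows from \cite[Theorem 4.1]{tyuc} that
\begin{equation}\label{eq:nystrom}
\E\tr\big(\bB-\bB\langle\bS\rangle\big)\le\Big(1+\frac{r}{h-r-1}\Big)\tau_r(\bB).
\end{equation}
If $h\ge n$, the left-hand side is zero.

\section{One Sketch for the Whole Corrected Cone}\label{sec:sketch}

A correction of rank $k$ has of the order of $nk$ parameters, which is too many for a union bound. The way around this is to observe that $e_j$ is a polynomial with non-negative coefficients in the weights of rank-one generators, and to control these coefficients one at a time.

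\subsection{Elementary symmetric functions}

The first half of the next proof is the volume preservation argument of \cite{mz}.

\begin{lemma}\label{lem:volumes}
Let $\bv_1,\dots,\bv_\mu\in\R^n$ be fixed. Let $\bS\in\R^{n\times h}$ be Gaussian, with $q:=\eps h$ a positive integer. With probability at least $1-4\mu e^{-\eps^2h}$, every non-negative combination $\bB$ of the matrices $\bv_i\bv_i^\top$ satisfies
\begin{equation}\label{eq:ej}
e^{-5\eps j}\,e_j(\bB)\le e_j(\bS^\top\bB\bS)\le e^{5\eps j}\,e_j(\bB),\qquad 1\le j\le q .
\end{equation}
\end{lemma}

\begin{proof}
For a set $I$ of $j\le q$ indices, let $\bV_I$ have the columns $\bv_i$, $i\in I$. Suppose that they are linearly independent. By a QR factorization and rotation invariance, the ratio
\[
\rho_I:=\det(\bV_I^\top\bS\bS^\top\bV_I)\big/\det(\bV_I^\top\bV_I)
\]
is a Wishart determinant. It is distributed as a product of $j$ independent variables $\chi^2_d/h$, with $d=h,\dots,h-j+1$. For these values of $d$,
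\[
\E(\chi_d^2/h)^q=\prod_{a=0}^{q-1}\frac{d+2a}{h}\le(1+2\eps)^q,\qquad
\E(\chi_d^2/h)^{-q}=\prod_{a=1}^{q}\frac{h}{d-2a}\le(1-3\eps)^{-q}.
\]
Both bounds are at most $e^{4\eps q}$. By Markov's inequality, $|\ln\rho_I|>5\eps j$ has probability at most $2e^{-\eps qj}$. There are at most $\mu^j$ sets of size $j$. We may assume that $\mu e^{-\eps q}\le1/2$, since otherwise there is nothing to prove. Summing over $j$, we find that $|\ln\rho_I|\le5\eps|I|$ for all these sets, except with probability $4\mu e^{-\eps^2h}$.

Now let $\bB=\sum_iw_i\bv_i\bv_i^\top$ with $w_i\ge0$, and set $w_I:=\prod_{i\in I}w_i$. The Cauchy--Binet formula gives
\[
e_j(\bB)=\sum_{|I|=j}w_I\det(\bV_I^\top\bV_I),\qquad
e_j(\bS^\top\bB\bS)=\sum_{|I|=j}w_I\det(\bV_I^\top\bS\bS^\top\bV_I).
\]
Linearly dependent sets contribute zero to both sums. Comparing the other terms one by one proves \eqref{eq:ej}.
\end{proof}

\subsection{From symmetric functions to tails}

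\begin{lemma}\label{lem:tails}
Let $r\ge1$, and let $\bB$, $\bB'$ be spsd matrices such that $e^{-5\eps j}e_j(\bB)\le e_j(\bB')\le e^{5\eps j}e_j(\bB)$ for $1\le j\le2\omega r$. Then $\tau_{2\omega r}(\bB)\le e^{17\eps}\tau_r(\bB')$.
\end{lemma}

\begin{proof}
For $j\ge r$, every spsd matrix satisfies the inequalities (see \cite{drvw,gs})
\[
\tau_j\,e_j\le(j+1)\,e_{j+1},\qquad (j+1-r)\,e_{j+1}\le\tau_r\,e_j .
\]
The first holds because $(j+1)e_{j+1}=\sum_{|I|=j}\big(\prod_{i\in I}\lambda_i\big)\sum_{i\notin I}\lambda_i$. The second holds because a set of $j+1$ indices has at least $j+1-r$ elements larger than $r$.

Set $a:=\omega r$. We may assume that $\tau_{2a}(\bB)>0$. Then $e_j(\bB)$ and $e_j(\bB')$ are positive for $j\le2a$. For both matrices and $a\le j<2a$,
\[
\tau_{2a}\le\frac{(j+1)e_{j+1}}{e_j}\le\frac{\tau_r}{1-\eps}.
\]
Multiplying these inequalities over $j$ yields
\[
\tau_{2a}(\bB)^a\le\frac{(2a)!}{a!}\,\frac{e_{2a}(\bB)}{e_a(\bB)}
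\le e^{15\eps a}\,\frac{(2a)!}{a!}\,\frac{e_{2a}(\bB')}{e_a(\bB')}
\le\Big(\frac{e^{15\eps}\,\tau_r(\bB')}{1-\eps}\Big)^a .
\]
It remains to take $a$-th roots and to use $1/(1-\eps)\le e^{2\eps}$.
\end{proof}

For $k\ge1$, we use the sequence of ranks
\[
r_i:=(5\omega)^ik,\qquad i=0,\dots,6 .
\]

\begin{theorem}[Uniform sketch]\label{th:sketch}
Let $k\ge1$, let $\bF\in\R^{n\times n}$ be fixed, and let $\bS\in\R^{n\times h}$ be Gaussian, where $h\ge r_6$ is a multiple of $\omega$. With probability at least $1-4mne^{-\eps^2h}$, the following holds for all $\bN\in\cC_k$ simultaneously. With $\bB:=\bF^\top\bN\bF$ and $0\le i\le4$,
\begin{equation}\label{eq:sketch}
\tau_{r_{i+1}}(\bB)\le e^{17\eps}\tau_{r_i}(\bS^\top\bB\bS),\qquad
\tau_{r_{i+1}}(\bS^\top\bB\bS)\le e^{17\eps}\tau_{r_i}(\bB).
\end{equation}
If $\bN\in\cC$, then also $\tr(\bS^\top\bB\bS)\le e^{5\eps}\tr\bB$.
\end{theorem}

\begin{proof}
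Write each $\bF^\top\bC_j\bF$ as a sum of $n$ matrices $\bv\bv^\top$, and apply Lemma~\ref{lem:volumes} to these $mn$ vectors. The trace bound is the case $j=1$ of \eqref{eq:ej}.

Let $\bN=\bM-\bU$ as in Definition~\ref{def:cone}, let $\bB_0:=\bF^\top\bM\bF$, and let $r:=r_i\ge k$. Since $4\omega r\le\eps h$, Lemma~\ref{lem:tails} applies to $\bB_0$ and $\bS^\top\bB_0\bS$ with $2r$ in place of $r$. Using \eqref{eq:weyl} at both ends,
\[
\tau_{5\omega r}(\bB)\le\tau_{4\omega r}(\bB_0)\le e^{17\eps}\tau_{2r}(\bS^\top\bB_0\bS)\le e^{17\eps}\tau_r(\bS^\top\bB\bS).
\]
The hypothesis of Lemma~\ref{lem:tails} is symmetric in the two matrices, so the second inequality follows in the same way.
\end{proof}

\section{Preconditioners for $\bA$ Computed from Products}\label{sec:prec}

\subsection{Improvement of a given preconditioner}

In this subsection, $k\ge1$, $1\le\gamma\le\kappa$, and $\bT$ is an spd matrix that can be multiplied by vectors. It will later be a shift of $\bA$.

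\begin{assumption}\label{ass:stage}
There exists $\bN_*\in\cC_k$ with $\bN_*\preceq\bT\preceq\gamma\bN_*$. A matrix $\bG_0$ with $\bT\preceq\bG_0\preceq6\gamma\bT$ is known explicitly.
\end{assumption}

Chebyshev approximation gives a polynomial $\pi$ of degree $O(\sqrt\gamma)$ with $1/1.1\le x\pi(x)\le1$ on $[1/(6\gamma),1]$. The symmetric matrix $\bK:=\pi(\bG_0^{-1}\bT)\bG_0^{-1}$ can be applied with $O(\sqrt\gamma)$ products by $\bT$, and
\begin{equation}\label{eq:K}
\bT\preceq\bK^{-1}\preceq1.1\,\bT .
\end{equation}
The parameters of the iteration are
\[
p:=2\omega\ell,\qquad \eta:=\frac{\eps}{2p},\qquad t_*:=\lceil100\gamma/\eta\rceil,\qquad \Lambda:=\eta t_* .
\]
Let $h$ be the smallest multiple of $\omega$ such that $h\ge r_6$ and $8t_*(m+1)ne^{-\eps^2h}\le e^{-2\ell}$. Then $t_*=O(\gamma\ell)$ and $h=O(k+\log m+\ell)$.

\begin{definition}[Improvement iteration]\label{def:iteration}
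Given $\bG_t$, set
\[
\bZ_L:=\bG_t^{-1/2}\bT\bG_t^{-1/2},\qquad \bZ_U:=\bG_t^{1/2}\bK\bG_t^{1/2},
\]
\[
\bF_L:=\bG_t^{-1/2}\bZ_L^{p/2},\qquad \bF_U:=\bG_t^{-1/2}\bZ_U^{p/2}.
\]
For $t=0,\dots,t_*-1$, the matrix $\bG_{t+1}$ is computed in three steps.
\begin{enumerate}
\item Draw a Gaussian $\bS\in\R^{n\times h}$. Compute $\bX:=\bF_L\bS$, $\bY:=\bF_U\bS$, $\bT\bX$ and $\bT\bY$.
\item Choose any $\bN\in\cC_k$ such that
\begin{equation}\label{eq:consistent}
\begin{gathered}
\bN\preceq\bG_t,\qquad \tr(\bY^\top\bN\bY)\le\tr(\bY^\top\bT\bY),\\
\gamma\,\tau_{r_3}(\bX^\top\bN\bX)\ge\tau_{r_4}(\bX^\top\bT\bX).
\end{gathered}
\end{equation}
\item Draw new Gaussian matrices $\bS'$ and $\bS''$ with $r_2$ and $r_6$ columns. Set
\[
\bN':=\bN-\bN\langle\bF_U\bS'\rangle,\qquad \bP:=\bT\langle\bF_L\bS''\rangle,\qquad \bD:=\bN'+\gamma^{-1}\bP,
\]
and $\bG_{t+1}:=\bG_t+\eta\bD$.
\end{enumerate}
\end{definition}

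The matrix $\bF_L$ emphasizes the directions in which $\bG_t$ is small compared with $\bT$, and $\bF_U$ those in which it is large. Step~2 is always possible, because $\bN_*\preceq\bT\preceq\bG_0\preceq\bG_t$ and so $\bN_*$ satisfies \eqref{eq:consistent}. The feasible set is semi-algebraic, and we fix a measurable rule that selects $\bN$ together with its decomposition. By construction,
\begin{equation}\label{eq:D}
\mathbf 0\preceq\bD\preceq2\bG_t,\qquad \bD\in\cC_{k+r_2+r_6}.
\end{equation}

For the analysis only, add $\bT$ to the generators of the cone. We call $\bS$ \emph{good} if the conclusion of Theorem~\ref{th:sketch} holds for this larger cone, both with $\bF=\bF_L$ and with $\bF=\bF_U$. Given the previous iterations, $\bS$ is good except with probability at most $e^{-2\ell}/t_*$.

\begin{lemma}\label{lem:step}
Let $a_L:=\tr(\bF_L^\top\bT\bF_L)$ and $a_U:=\tr(\bF_U^\top\bT\bF_U)$. If $\bS$ is good, then the expectations over $\bS'$ and $\bS''$ satisfy
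\[
\E\tr(\bF_U^\top\bD\bF_U)\le2.03\,a_U,\qquad \E\tr(\bF_L^\top\bD\bF_L)\ge0.96\,a_L/\gamma .
\]
\end{lemma}

\begin{proof}
With $r=r_i$ and $r_{i+1}$ columns, the factor in \eqref{eq:nystrom} is at most $e^\eps$. The matrix $\bN$ is chosen before $\bS'$ is drawn. Hence \eqref{eq:nystrom}, Theorem~\ref{th:sketch} and \eqref{eq:consistent} give
\begin{align*}
\E\tr(\bF_U^\top\bN'\bF_U)&\le e^{\eps}\tau_{r_1}(\bF_U^\top\bN\bF_U)\le e^{18\eps}\tr(\bY^\top\bN\bY)\\
&\le e^{18\eps}\tr(\bY^\top\bT\bY)\le e^{23\eps}a_U .
\end{align*}
Since $\gamma^{-1}\bP\preceq\bT$ and $e^{23\eps}+1\le2.03$, the first bound follows.

For the second bound, let $\theta:=\tau_{r_5}(\bF_L^\top\bT\bF_L)\le a_L$. The rank of $\bN-\bN'$ is at most $r_2$. By \eqref{eq:weyl}, \eqref{eq:sketch}, \eqref{eq:consistent}, and then \eqref{eq:sketch} applied to $\bT$,
\begin{align*}
\tr(\bF_L^\top\bN'\bF_L)&\ge\tau_{r_2}(\bF_L^\top\bN\bF_L)\ge e^{-17\eps}\tau_{r_3}(\bX^\top\bN\bX)\\
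&\ge e^{-17\eps}\gamma^{-1}\tau_{r_4}(\bX^\top\bT\bX)\ge e^{-34\eps}\gamma^{-1}\theta .
\end{align*}
The leading eigenvalues, which are missing from $\theta$, are supplied by $\bP$. Indeed, \eqref{eq:nystrom} gives $\E\tr(\bF_L^\top\bP\bF_L)\ge a_L-e^\eps\theta$. Adding the two contributions,
\[
\gamma\,\E\tr(\bF_L^\top\bD\bF_L)\ge a_L-(e^\eps-e^{-34\eps})\theta\ge(1-36\eps)a_L\ge0.96\,a_L .\qedhere
\]
\end{proof}

\begin{theorem}[Halving the bound]\label{th:stage}
Under Assumption~\ref{ass:stage}, the matrix $\bG':=\gamma\bG_{t_*}/(0.9\Lambda)$ satisfies
\[
\bT\preceq\bG'\preceq3\gamma\bT
\]
with probability at least $1-3e^{-2\ell}$. It is computed with $O(\gamma^{3/2}h\ell^2)$ products by $\bT$. If $\bG_0\in\cC_{k_0}$, then $\bG'\in\cC_{k_0+O(\gamma k\ell)}$.
\end{theorem}

\begin{proof}
Each iteration applies $\bF_L$ and $\bF_U$ to $O(h)$ vectors, which takes $O(hp\sqrt\gamma)$ products. This gives the cost, and the statement on the rank follows from \eqref{eq:D}.

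To prove the spectral bounds, we analyze the process in which every $\bS$ is conditioned to be good. It can be coupled with the true process so that the two differ with probability at most $e^{-2\ell}$. Define the potentials
\[
\Phi_L(t):=\tr\big((\bG_t^{-1}\bT)^p\big)=\tr\bZ_L^p,\qquad \Phi_U(t):=\tr\big((\bK\bG_t)^p\big)=\tr\bZ_U^p .
\]

We begin with one iteration. Let $\bE:=\eta\bG_t^{-1/2}\bD\bG_t^{-1/2}$, so that $\mathbf 0\preceq\bE\preceq(\eps/p)\bI$ by \eqref{eq:D}. For $0\le x\le\eps/p$,
\[
(1+x)^p\le1+(1+\eps)px,\qquad (1+x)^{-p}\le1-(1-\eps)px .
\]
The Lieb--Thirring inequality \cite{lt} states that $\tr((\bB\bC)^p)\le\tr(\bB^p\bC^p)$ for spsd matrices. It yields
\begin{align*}
\Phi_U(t+1)&\le\tr\big(\bZ_U^p(\bI+\bE)^p\big)\le\Phi_U(t)+(1+\eps)p\eta\tr(\bF_U^\top\bD\bF_U),\\
\Phi_L(t+1)&\le\tr\big(\bZ_L^p(\bI+\bE)^{-p}\big)\le\Phi_L(t)-(1-\eps)p\eta\tr(\bF_L^\top\bD\bF_L).
\end{align*}
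By \eqref{eq:K}, H\"older's inequality and $n^{1/p}\le e^\eps$,
\[
a_U\le\tr\bZ_U^{p-1}\le e^\eps\Phi_U(t)^{1-1/p},\qquad
a_L=\tr\bZ_L^{p+1}\ge e^{-\eps}\Phi_L(t)^{1+1/p}.
\]
Let $\phi_L:=\E\Phi_L$ and $\phi_U:=\E\Phi_U$. Lemma~\ref{lem:step} and Jensen's inequality now give
\begin{align*}
\phi_U(t+1)&\le\phi_U(t)\big(1+2.1\,p\eta\,\phi_U(t)^{-1/p}\big),\\
0<\phi_L(t+1)&\le\phi_L(t)\big(1-0.95\,p\eta\gamma^{-1}\phi_L(t)^{1/p}\big).
\end{align*}

Next we accumulate over the iterations. Recall that $(1+u)^{1/p}\le1+u/p$ for $u\ge0$, and $(1-u)^{-1/p}\ge1+u/p$ for $0\le u<1$. So at each iteration $\phi_U^{1/p}$ grows by at most $2.1\eta$, and $\phi_L^{-1/p}$ grows by at least $0.95\eta/\gamma$. Since $\phi_U(0)^{1/p}\le6\gamma e^\eps$ and $\Lambda\ge100\gamma$,
\[
\phi_U(t_*)^{1/p}\le2.2\,\Lambda,\qquad \phi_L(t_*)^{1/p}\le\gamma/(0.95\,\Lambda).
\]
By Markov's inequality, each of $\Phi_L(t_*)$ and $\Phi_U(t_*)$ exceeds $e^{\eps p}$ times its expectation with probability at most $e^{-\eps p}=e^{-2\ell}$. Outside these two events,
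\[
\lambda_{\max}(\bK\bG_{t_*})\le2.2\,e^\eps\Lambda,\qquad \lambda_{\max}(\bG_{t_*}^{-1}\bT)\le e^\eps\gamma/(0.95\,\Lambda).
\]
With \eqref{eq:K}, we obtain $0.9\Lambda\gamma^{-1}\bT\preceq\bG_{t_*}\preceq2.5\Lambda\bT$. The result follows because $2.5/0.9\le3$.
\end{proof}

\subsection{Preconditioners from a general cone}

\begin{theorem}\label{th:cone}
Let $\cC$ be as in Definition~\ref{def:cone}, and let $k\ge1$ and $1\le\gamma\le\kappa$. Suppose that $\bI\preceq\bA\preceq\kappa\bI$, and that $\bN_*\preceq\bA\preceq\gamma\bN_*$ for some unknown $\bN_*\in\cC_k$. There is an algorithm which, given the generators, $k$, $\gamma$ and $\kappa$, makes
\[
O\big(\gamma^{3/2}(k+\log m+\ell)\,\ell^3\big)
\]
products by $\bA$. It returns $\bM\in\cC$ and a symmetric $\bU$ of rank $O(\gamma k\ell^2)$. With probability at least $1-1/(10n)$, they satisfy
\[
\bA\preceq\bM-\bU\preceq3\gamma\bA .
\]
\end{theorem}

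\begin{proof}
Let $j_0:=\lceil\log_2\kappa\rceil$ and $\bT_j:=\bA+(2^j-1)\bI$ for $0\le j\le j_0$. The matrix $\bN_j:=\bN_*+(2^j-1)\bI$ belongs to $\cC_k$, and $\bN_j\preceq\bT_j\preceq\gamma\bN_j$. Since $\bA\succeq\bI$, we also have $\bT_{j-1}\preceq\bT_j\preceq2\bT_{j-1}$.

The matrix $\bG=2^{j_0+1}\bI$ satisfies $\bT_j\preceq\bG\preceq3\gamma\bT_j$ for $j=j_0$. Whenever this holds for some $j\ge1$, Assumption~\ref{ass:stage} holds with $\bT=\bT_{j-1}$ and $\bG_0=\bG$. Theorem~\ref{th:stage} then provides a matrix with the same property for $j-1$. After $j_0=O(\ell)$ stages we reach $\bT_0=\bA$. The costs and the ranks add up over the stages, and the probability of failure is at most $3j_0e^{-2\ell}\le1/(10n)$.
\end{proof}

Every stage compares its candidates with a shift of the original $\bN_*$, and never with the correction produced earlier. This is the reason why the ranks do not multiply from stage to stage.

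\subsection{Unknown subdomains and local matrices}

\begin{theorem}[Main result]\label{th:main}
Under Assumption~\ref{ass:main}, there is an algorithm that makes
\[
O\big(\gamma^{3/2}(k+b\ell)\,\ell^3\big)
\]
products by $\bA$ and returns two matrices $\widetilde\bA_+$ and $\widetilde\bA_-$ with the following properties.
\begin{enumerate}
\item $\widetilde\bA_+$ is $b$-unassembled, with $O(n)$ local matrices of rank one.
\item $\widetilde\bA_-$ is symmetric, of rank $O(\gamma(k+1)\ell^2)$.
\item With probability at least $1-1/(10n)$, it holds that $\bA\preceq\widetilde\bA_+-\widetilde\bA_-\preceq4\gamma\bA$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\kappa\le4\gamma$, return $\kappa\bI$ and $\mathbf 0$. Otherwise let $\delta:=1/(20n^2\kappa^2)$. As generators, take $\bI$ and all matrices $\bz\bz^\top$ where $\bz\in(\delta\mathbb Z\cap[-1,1])^n$ has at most $b$ non-zero entries. Every member of $\cC$ is $b$-unassembled, and $\log m=O(b\ell)$.

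Write $\bA_+=\sum_iw_i\bz_i\bz_i^\top$ with $w_i\ge0$ and unit vectors $\bz_i$ that have at most $b$ non-zero entries. Then $\sum_iw_i=\tr\bA_+\le n\kappa$. Rounding the entries of each $\bz_i$ towards zero gives a matrix $\bM_*\in\cC$ with
\[
\|\bM_*-\bA_+\|_2\le2\delta\sqrt n\cdot n\kappa\le1/(10\kappa).
\]
Because $\bA_+-\bA_-\succeq\kappa^{-1}\bI$, the matrix $\bM_*-\bA_-$ lies between $0.9$ and $1.1$ times $\bA_+-\bA_-$. Hence $\bN_*:=(\bM_*-\bA_-)/1.1$ satisfies $\bN_*\preceq\bA\preceq\frac{11}9\gamma\bN_*$. We apply Theorem~\ref{th:cone} with $k+1$ and $\frac{11}9\gamma$. It gives $\bG=\bM-\bU$ with $k':=\rank(\bU)=O(\gamma(k+1)\ell^2)$ and, with the stated probability,
\[
\bA\preceq\bG\preceq\tfrac{11}3\gamma\bA .
\]

It remains to reduce the number of terms. By \cite{bss}, any sum $\bM$ of spsd rank-one matrices of order $n$ has a non-negative reweighting $\widetilde\bA_+$ with $O(n)$ non-zero weights such that $\bM\preceq\widetilde\bA_+\preceq1.05\,\bM$. The quadratic forms of $\bM$ and $\bG$ agree on $\Ker(\bU)$, and $\bG$ is spd by construction. By the min-max principle, at most $2k'$ eigenvalues of $\bG^{-1}\widetilde\bA_+$ lie outside $[1,1.05]$. Remark~\ref{rem:outliers} then gives $\widetilde\bA_-$, of rank at most $2k'$, with $\bG\preceq\widetilde\bA_+-\widetilde\bA_-\preceq1.05\,\bG$. Finally, $1.05\cdot\frac{11}3\le4$.
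\end{proof}

\subsection{Remarks on the construction}

\begin{enumerate}
\item Suppose that the subdomains are prescribed and cover all indices. Rounding does not enlarge supports, so the generators can be restricted to vectors supported in one subdomain. The output then provides spsd local matrices for these subdomains, which is the input that GenEO requires.
\item The rank in Theorem~\ref{th:cone} can be brought back to $k$ without further products. The output $\bG=\bM-\bU$ satisfies $\bN_*\preceq\bG\preceq3\gamma^2\bN_*$. Any $\bN\in\cC_k$ that satisfies the same two inequalities has $\cond(\bA,\bN)\le9\gamma^3$.
\item The only non-convex part of Definition~\ref{def:iteration} is Step~2. Suppose that the hidden correction is \emph{added}, that is, $\bN_*=\bM_*+\bU$ with $\bM_*\in\cC$ and $\bU$ spsd of rank at most $k$. Then $\bM_*$ itself satisfies \eqref{eq:consistent}, by \eqref{eq:weyl}. The search can be restricted to $\cC$, where it is a convex problem because tails are concave. The difficult sign is the one that occurs in AWG.
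\end{enumerate}

\section{Lower Bounds}\label{sec:lower}

\subsection{A dense block}

A Wishart matrix of order $d$ is $\bW=\bX\bX^\top$, where $\bX\in\R^{d\times d}$ has independent $\mathcal N(0,1)$ entries. We use the following result of Braverman, Hazan, Simchowitz and Woodworth \cite[Lemma 3.4]{bhsw}. Let a deterministic algorithm make $q<d$ adaptive products by $\bW$. Then there is an orthonormal basis, determined by the queries and answers, in which the Schur complement of the leading block of order $q$ is a Wishart matrix of order $d-q$, independent of the queries and answers.

\begin{lemma}\label{lem:dense}
Let $d\ge2$, $\beta:=512d^6$ and $\Gamma\ge1$. Consider an algorithm that makes at most $q$ products. Suppose that, for every $\bB$ of order $d$ with $d\bI\preceq\bB\preceq\beta\bI$, it returns with probability at least $1/2$ an spd matrix $\bG$ such that $\cond(\bB,\bG)\le\Gamma$. Then $q\ge d-3\Gamma$.
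\end{lemma}

\begin{proof}
Assume that $q<d$ and take $\bB:=64d^4\bW$. By Markov's inequality, $\tr\bW\le8d^2$ with probability at least $7/8$. Each $1/(\bW^{-1})_{ii}$ is a $\chi_1^2$ variable, which is smaller than $1/(64d^2)$ with probability at most $1/(8d)$. So $\tr\bW^{-1}\le64d^3$ with probability at least $7/8$. Thus $\bB$ is admissible with probability at least $3/4$. We may fix the random choices of the algorithm so that it succeeds with probability at least $3/8$.

Let $\widehat\bW$ and $\widehat\bG$ be the Schur complements of $\bW$ and $\bG$ in the basis described above. Let $\bu$ be a unit eigenvector of $\widehat\bG$; it is independent of $\widehat\bW$. Schur complements preserve $\preceq$, so
\[
\cond(\bW,\bG)\ge\cond(\widehat\bW,\widehat\bG)\ge(\bu^\top\widehat\bW\bu)(\bu^\top\widehat\bW^{-1}\bu).
\]
By rotation invariance, we may take $\bu$ to be the first coordinate vector. The reciprocal of the right-hand side is then the squared sine of the angle between the first row of a square Gaussian matrix of order $d-q$ and the span of its other rows. Its expectation is $1/(d-q)$. Markov's inequality gives $3/8\le\Gamma/(d-q)$.
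\end{proof}

\subsection{A sparse matrix with a known pattern}

By a \emph{grid matrix} we mean a symmetric matrix on a square plane grid, with two unknowns per node, that couples only unknowns at equal or adjacent nodes. A grid matrix can be recovered exactly from $O(1)$ products by itself \cite{cpr}. Products by a spectrally equivalent matrix can be far less informative.

\begin{theorem}\label{th:lower}
Let $d\ge2$, $\Gamma\ge1$ and $\kappa\ge10^7d^{14}$. Consider one of the following classes of matrices that satisfy Assumption~\ref{ass:main}:
\begin{enumerate}
\item $n\ge d$, $\gamma=1$, and $(b,k)=(d,0)$;
\item $n\ge d$, $\gamma=1$, and $(b,k)=(1,d)$;
\item $\gamma=3$, $(b,k)=(2,d)$, and $\bA_+-\bA_-$ is a grid matrix on a given grid with at least $d\times d$ nodes.
\end{enumerate}
Suppose that an algorithm returns, for every $\bA$ in the class and with probability at least $1/2$, an spd matrix $\bG$ of any form with $\cond(\bA,\bG)\le\Gamma$. Then it makes at least $d-3\Gamma$ products in the worst case.
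\end{theorem}

\begin{proof}
Let $\bB$ and $\beta$ be as in Lemma~\ref{lem:dense}. In each case, we build a matrix $\bA$ in the class with two properties. A product by $\bA$ costs one product by $\bB$, and the restriction of the form $\bA$ to a fixed subspace is a multiple of $\bB$. Restricting both $\bA$ and $\bG$ to a subspace does not increase $\cond(\bA,\bG)$, so the lemma gives the result.

In the first two cases, take $\bA=\bB\oplus\bI$, with $\bA_+=\bA$ and $\bA_+=\bI$ respectively.

In the third case, use unknowns $x_{ij}$, $1\le i,j\le d$, and place $x_{ij}$ at the node $(\max(i,j),\min(i,j))$. The remaining unknowns of the grid are decoupled, with $\bA=\bA_+=\bI$ on them, and we omit them. Define symmetric matrices by
\[
\bx^\top\bL\bx=\sum_{i}\sum_{j<d}(x_{ij}-x_{i,j+1})^2,\qquad
\bx^\top\bQ\bx=\sum_{i,j}B_{ij}\,x_{ij}x_{ji},\qquad
\bx^\top\bU\bx=\sum_ix_{i1}^2 .
\]
All three are grid matrices. The matrix $\bQ$ is block diagonal, with blocks of order at most two, and $\|\bQ\|_2\le\beta$. The kernel of $\bL$ is the range of the isometry $\bE$ given by $(\bE\bu)_{ij}=u_i/\sqrt d$, and $\bE^\top\bQ\bE=\bB/d\succeq\bI$. The non-zero eigenvalues of $\bL$ are at least $2-2\cos(\pi/d)\ge d^{-2}$. Set $\sigma:=6\beta^2d^2$ and
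\[
\bN:=\sigma\bL+\bQ,\qquad \bA:=\sigma\bL+d^{-1}\bE\bB\bE^\top .
\]
Then $\bA$ has the two announced properties, and $\bI\preceq\bA\preceq6\sigma\bI\preceq\kappa\bI$. For $\bx=\bE\bu+\by$ with $\bE^\top\by=\mathbf 0$,
\[
|\bx^\top(\bN-\bA)\bx|\le2\beta\|\bu\|\|\by\|+\beta\|\by\|^2\le\tfrac12\|\bu\|^2+3\beta^2\|\by\|^2\le\tfrac12\bx^\top\bA\bx .
\]
Hence $\frac23\bN\preceq\bA\preceq3\cdot\frac23\bN$.

Let $\bA_+:=\frac23(\bN+\sigma\bU)$ and $\bA_-:=\frac23\sigma\bU$. The rank of $\bA_-$ is $d$, and $\bA_+\preceq\kappa\bI$. To see that $\bA_+$ is $2$-unassembled, write
\[
\bN+\sigma\bU=\big(\sigma(\bL+\bU)-\beta\bI\big)+(\bQ+\beta\bI).
\]
By the Cauchy--Schwarz inequality, $\bL+\bU\succeq d^{-2}\bI$. So the first term is spd and tridiagonal, and its Cholesky factor has at most two non-zero entries per column. The second term is block diagonal, with spsd blocks of order at most two.
\end{proof}

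Take $\Gamma=4\gamma$ with $\gamma$ fixed, and $\kappa=10^7n^{14}$. The first two cases then show that the number of products in Theorem~\ref{th:main} is optimal up to a factor $O(\log^4n)$, for all $b,k\le n$. The third case has the following consequence.

\begin{corollary}\label{cor:grid}
Consider the $d\times d$ grid with $d\ge2$, so that $n=2d^2$. Let $\bA$ range over the matrices that satisfy Assumption~\ref{ass:main} with $b=4$, $\gamma=3$, $\kappa=10^7d^{14}$ and with $\bA_+-\bA_-$ a grid matrix. Let $q$ be the least number of products that suffices to reach $\cond(\bA,\bG)\le12$ with probability at least $1/2$. Then
\[
\min(k,d)-36\le q\le O\big((\min(k,d)+1)\log^4n\big).
\]
\end{corollary}

\begin{proof}
The lower bound is the third case of Theorem~\ref{th:lower}, with $\min(k,d)$ in place of $d$. For $k\le d$, the upper bound is Theorem~\ref{th:main}. For $k>d$, the banded Cholesky factorization shows that $\bA_+-\bA_-$ is $(2d+2)$-unassembled. Theorem~\ref{th:main} then applies with $b=2d+2$ and no correction.
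\end{proof}

\subsection{Arithmetic cost}

An instance of Min-Rep provides a graph on $\nu$ vertices whose edges are partitioned into classes. One seeks a smallest set of vertices that contains both ends of some edge of every class. For fixed $\alpha>0$, no polynomial-time algorithm approximates this problem within a factor $2^{\log^{1-\alpha}\nu}$, unless NP has quasi-polynomial-time algorithms \cite{kortsarz}. If the approximation algorithm is randomized, so are the algorithms in the conclusion.

\begin{theorem}\label{th:hard}
Suppose that an output with the guarantees of Theorem~\ref{th:cone} can be computed in randomized polynomial time when $\gamma=1$ and $\bA,\bC_1,\dots,\bC_m$ are given explicitly with integer entries, $\bM$ being returned through its weights. Then Min-Rep has a randomized polynomial-time $O(\log^2\nu)$-approximation.
\end{theorem}

\begin{proof}
Let $J:=\nu^2+\nu$ and $\sigma:=20\nu^2J^2$. Use unknowns $x_{c,i}$ for each class $c$ and $1\le i\le J$, and $y_v$ for each vertex $v$. Let $\bA$ be diagonal, equal to $\sigma+1$ on the $x_{c,i}$ and to $1$ on the $y_v$. The generators are $\bI$ and the quadratic forms
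\[
(x_{c,i}+y_u+i\,y_v)^2,\qquad (u,v)\text{ an edge of class }c,\quad 1\le i\le J .
\]
Given an optimal solution of size $k_0$, choose in each class one edge that it contains. Give weight $\sigma$ to the generators of these edges and weight $1$ to $\bI$. The result differs from $\bA$ only in $k_0$ rows and columns, so $\bA\in\cC_{2k_0}$. We run the algorithm for every $k\le2\nu$. For $k=2k_0$, it gives $\bA\preceq\bM-\bU\preceq3\bA$ with $k':=\rank(\bU)=O(k_0\log^2\nu)$.

We now extract a solution of size at most $k'$. If $k'\ge\nu$, take all vertices, so assume that $k'<\nu$. Every subspace of dimension larger than $k'$ contains a non-zero vector of $\Ker(\bU)$. At such a vector, the form $\bM$ lies between $\bA$ and $3\bA$. We use this fact three times.

First, applied to the unknowns $y_v$, it shows that the weight of $\bI$ in $\bM$ is at most $3$.

Second, $\bM$ is diagonal on the unknowns $x_{c,i}$, so at most $k'$ of these diagonal entries are below $\sigma+1$. In each class, more than $\nu^2$ indices $i$ therefore have a generator of weight at least $(\sigma-2)/\nu^2$. Two of them, $i\ne i'$, use the same edge $(u,v)$. We select its two ends, and doing so in every class gives a feasible set of vertices.

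Third, computing a determinant and a trace shows that
\[
(y_u+iy_v)^2+(y_u+i'y_v)^2\ge(y_u^2+y_v^2)/(4J^2).
\]
On the unknowns $y_v$ of the selected vertices, $\bM$ is thus at least $(\sigma-2)/(4\nu^2J^2)>3$ times the identity. So at most $k'$ vertices are selected. We return the smallest feasible set found over all values of $k$.
\end{proof}

Theorem~\ref{th:hard} concerns general cones. It does not exclude an efficient algorithm for the particular cone of $b$-unassembled matrices.

\section{Conclusion}

Suppose that an operator is equivalent, with a fixed constant, to an unassembled matrix with a correction of rank $k$, and that the norms involved are polynomially bounded. We have shown that the worst-case number of products needed to precondition it is, up to logarithms, the size $b$ of a subdomain plus $k$. The rank $n_-$, which sets the size of the second coarse space in \cite{awg}, therefore also measures a cost that no matrix-free method can avoid in the worst case. For $n_-\le\sqrt n$, this remains true on a known plane grid.

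Several questions remain open. The main one is whether Step~2 of Definition~\ref{def:iteration} can be performed efficiently for the cones that arise from meshes. We have not proved that the factor $\gamma^{3/2}$ is necessary, and no attempt was made to reduce the constants, which are large. Finally, it would be useful to have the analogous result when it is $\bA^{-1}$ that is equivalent to a corrected unassembled matrix, as happens for two-level Schwarz preconditioners.

\end{document}
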